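# RNNs Fail Only at Retrieval: Three Problems Determine the Memory of Every Language Model

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks whether in-context retrieval is the only reason that Recurrent Neural Networks (RNNs) need a large memory. Wen, Dang, and Lyu showed that several tasks are hard for RNNs because they hide a retrieval problem. We prove the converse for every task and every language model.

Consider three questions about a string stored in the context: what is its $i$-th bit (Index), is it equal to the query (Equality), and is it at least as large as the query (Greater-Than)? Suppose a model cannot be prompted to solve Index on more than $d$ bits, or either of the other two problems on more than $k$ bits, with an inverse-polynomial margin. We prove that an RNN with $O(d(k+1))$ bits of memory then matches the model's loss on every token of every text, up to inverse-polynomial error. Nothing is assumed about the architecture or the data. Hence a Transformer that outperforms all $M$-bit RNNs can solve one of the three problems on $\Omega(\sqrt M)$ bits. The bound is tight up to a constant factor, none of the three problems can be omitted, and a polynomially small margin is necessary.

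## 1 Introduction

A Transformer keeps a record of every token it has read, while an RNN compresses its context into a small state. Wen et al. (2024) studied the cost of this compression. They proved that RNNs with $o(n)$ bits of memory cannot solve Index, associative recall, $c$-gram retrieval, or counting, however long their Chain-of-Thought (CoT) is. They proved the same for IsTree, the problem of deciding whether a graph is a tree. IsTree does not mention retrieval, and their proof works by finding a copy of Index inside it. From this evidence they identified in-context retrieval as the key bottleneck of RNNs.

Examples cannot show that there is no other bottleneck. Neither can their theorem that an RNN with retrieval simulates polynomial-time Turing machines, because retrieval also gives the RNN a work tape. Some task might need a large state for a reason that no retrieval test would detect. This leaves the following question:

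> *Whenever an RNN needs a large memory, is a large retrieval problem responsible?*

**Our Contributions.** The answer is yes, and three retrieval problems suffice.

1. **Retrieval determines the memory of an RNN.** (Section 4)
   - Every language model is matched on all texts by an RNN with $O(d(k+1))$ bits. Here $d$ is the size of the largest Index problem the model can solve, and $k$ is the size of the largest Equality or Greater-Than problem (Theorem 4.1).
   - If the largest of the three problems inside an algorithmic task has size $\kappa$, then the optimal memory lies between $\kappa$ and $O(\kappa^2)$, with or without CoT (Corollary 4.3).
   - Both follow from a Ramsey-type theorem for real matrices, whose exponent has the optimal order (Theorem 4.4).

2. **The characterization is tight.** (Section 5)
   - Dictionary lookup attains the upper bound.
   - The theorem fails if any one of the three problems is removed, or if the margin is required to be constant.
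   - For tasks with polynomial-size circuits, showing that polynomial-size RNNs need substantially more memory than our bound would prove $\mathrm{NP}\not\subseteq\mathrm{P/poly}$.

**Implications.** The memory needed to imitate a model is at most a constant times the number of items it can recall, multiplied by the length of an item it can recognize or compare. Every memory lower bound for RNNs on a fully specified task can therefore be recovered, up to a square root, by embedding one of three fixed problems.

## 2 Related Works

**Comparison Between Transformers and RNNs.** Memory lower bounds are known for sparse averaging (Sanford et al., 2023), associative recall (Arora et al., 2023; Wen et al., 2024), copying (Jelassi et al., 2024), and Index and string equality (Bhattamishra et al., 2024). Later work gives separations for hybrid models (Cooper et al., 2026; Ye et al., 2026). These results concern particular tasks, whereas ours applies to all tasks and models.

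**Communication Complexity.** By the Myhill–Nerode argument, the memory needed for an exact task is the logarithm of the largest number of distinct rows in its prefix–suffix matrices. The largest Index problem in such a matrix is its VC dimension. This dimension characterizes one-way communication when the two inputs are independent (Kremer et al., 1999), and gives an upper bound when their mutual information is small (Jain and Zhang, 2009). We allow the query to depend arbitrarily on the context.

**Unavoidable Submatrices.** A 0/1 matrix with many distinct rows contains a large identity matrix, complemented identity matrix, or triangular matrix (Ding et al., 1996; Gravier et al., 2004; Balogh and Bollobás, 2005). In general the submatrix has only logarithmic size. Hons (2025) obtained polynomial size when the VC dimension is bounded, using the Erdős–Hajnal theorem of Nguyen et al. (2023). Even with the improvement of Sun et al. (2026), this route gives a memory bound that is at least exponential in $d$.

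The closest work appears to be the recent preprint *Shattering, Stars, and Thresholds* (2026), whose title names the Boolean forms of our three problems. We have seen only an excerpt. It may well contain the 0/1 case of Theorem 4.4, which suffices for Corollary 4.3, and we claim no priority for that case.

Language models need the real-valued theorem with a margin, and rounding does not supply it. Rounding can turn negligible fluctuations into a large Index problem, which says nothing about approximating the model. Nor can entries near a threshold always be rounded so that the VC dimension stays small (Alon et al., 2021).

**Techniques.** Our Index capacity is the fat-shattering dimension (see Alon et al., 1997). We use ghost samples (Vapnik and Chervonenkis, 1971), the counting of shattered sets (Pajor, 1985; Anstee et al., 2002), and separating trees (Mendelson and Vershynin, 2003). The last step uses the product argument for cographs (Erdős and Hajnal, 1989) and, as in Hons (2025), chooses the diagonal entries at the end.

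## 3 Preliminaries

Logarithms are in base 2.

**Language Modeling.** Let $V$ be a finite vocabulary with $|V|\ge2$. A *language model* $P$ with context limit $n$ assigns a distribution $P(\cdot\mid x)$ on $V$ to every $x\in V^{\le n}$. This may be the next-token distribution of a Transformer. It may also be the distribution of a system's final answer after CoT and tool use. An *algorithmic problem* is a function $f:V^{\le n}\to V$, which we identify with the model $P(v\mid x)=\mathbf 1[f(x)=v]$.

**Recurrent Neural Networks.** As in the lower bounds of Wen et al., we restrict only the memory.

**Definition 3.1 (RNN).** An RNN $R$ with $M$ bits of memory has states $s_t\in\{0,1\}^M$, a fixed initial state $s_0$, and arbitrary transition and output functions:
$$s_t=\mathbf t(s_{t-1},x_t,t),\qquad R(\cdot\mid x_1\dots x_t)=\mathbf o(s_t,t).$$

Storing the position $t$ in the state would cost $O(\log n)$ more bits.

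**Definition 3.2 (Matching).** $R$ *$\delta$-matches* $P$ if $R(v\mid x)\ge e^{-\delta}P(v\mid x)$ for all $x$ and $v$. We write $\mathrm{Mem}_\delta(P)$ for the least memory of such an RNN. For an algorithmic problem, $\mathrm{Mem}(f)$ is the least memory of an RNN that answers every input correctly, with CoT of any length allowed.

Thus the cross-entropy loss of a $\delta$-matching RNN exceeds that of $P$ by at most $\delta$ nats on every token of every text.

**Retrieval Problems.** In each problem, $a$ is stored in the context and $b$ is asked later.

| Problem | Stored value | Query | Answer |
|---|---|---|---|
| $\mathrm{Index}_k$ | $a\in\{0,1\}^k$ | $b\in[k]$ | $a_b$ |
| $\mathrm{Equality}_k$ | $a\in[2^k]$ | $b\in[2^k]$ | $\mathbf 1[a=b]$ |
| $\mathrm{GreaterThan}_k$ | $a\in[2^k]$ | $b\in[2^k]$ | $\mathbf 1[a\ge b]$ |

The only difficulty in these problems is access to the stored bits. Index takes one lookup. The other two take one lookup per query bit and a constant-size automaton.

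Let $A:X\times Y\to[0,1]$ be a finite matrix and let $\gamma>0$. A *probe* is a pair $(y,\theta)\in Y\times[0,1]$. A row $x$ is *above* the probe if $A(x,y)\ge\theta+\gamma$, *below* it if $A(x,y)\le\theta-\gamma$, and *in its band* otherwise.

**Definition 3.3 (Retrieval Capacity).** $A$ *contains* a problem $g$ *with margin $\gamma$* if there are rows $x_a$, probes $\pi_b$, and a bit $\sigma$ such that $x_a$ is above $\pi_b$ whenever $g(a,b)\ne\sigma$, and below $\pi_b$ whenever $g(a,b)=\sigma$. We write $\mathrm{Ind}_\gamma(A)$, $\mathrm{EQ}_\gamma(A)$, and $\mathrm{GT}_\gamma(A)$ for the largest $k\ge1$ such that $A$ contains the respective problem on $k$ bits, or $0$ if there is none.

The *cut matrices* of a language model $P$ are
$$A_t\big(x,(y,v)\big)=P(v\mid xy),\qquad x\in V^t,\quad y\in V^{\le n-t},\quad v\in V.$$
Each capacity of $P$ is the maximum of that capacity over $A_0,\dots,A_n$.

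In words, we write $a$ as a context, append a question that depends only on $b$, and compare the probability of one token with a threshold. Sampling that token $O(\gamma^{-2})$ times gives the answer with high probability. For algorithmic problems all margins $\gamma\le1/2$ give the same capacities, so we omit the subscript.

## 4 Is In-context Retrieval the Only Bottleneck?

We first state the result for language models, then specialize it to algorithmic problems, and finally give the matrix theorem behind both. Full proofs are in Appendix A.

### 4.1 Three Retrieval Problems Determine the Memory

**Theorem 4.1.** *Let $P$ be a language model with context limit $n$, let $0<\delta\le1$, and put*
$$\Lambda=\lceil n\log|V|\rceil,\qquad \gamma=\left(\frac{\delta}{2^{26}\,n\,|V|\,\Lambda}\right)^4 .$$
*Then*
$$\mathrm{Mem}_\delta(P)\le 3400\cdot\mathrm{Ind}_\gamma(P)\cdot\big(1+\max\{\mathrm{EQ}_\gamma(P),\mathrm{GT}_\gamma(P)\}\big).$$
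*Conversely, for every $\gamma'>\delta$,*
$$\mathrm{Mem}_\delta(P)\ge\max\{\mathrm{Ind}_{\gamma'}(P),\mathrm{EQ}_{\gamma'}(P),\mathrm{GT}_{\gamma'}(P)\}.$$

**Proof Sketch.** At each position, take a maximal set of contexts that lead to noticeably different predictions. The RNN stores one of these in place of the true context. Appending a token never increases the distance between two contexts, so the rounding errors only add up. Theorem 4.4 bounds the size of each set. ∎

Consider a family of models with polynomial vocabulary size. By the theorem, the family is matched by RNNs with polylogarithmic memory at every inverse-polynomial error if and only if its three capacities are polylogarithmic at every inverse-polynomial margin. The theorem also explains a gap in loss on any data.

**Corollary 4.2.** *Suppose that, on some distribution of texts, the average per-token loss of $P$ is more than $\delta$ below that of every RNN with $M$ bits. Then one of the three capacities of $P$ at margin $\gamma$ is at least $\sqrt{M/3400}-1$.*

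### 4.2 Every Hard Task Hides a Retrieval Problem

For algorithmic problems, the two bounds involve exactly the same quantities.

**Corollary 4.3.** *For every algorithmic problem $f$,*
$$\max\{\mathrm{Ind}(f),\mathrm{EQ}(f),\mathrm{GT}(f)\}\le\mathrm{Mem}(f)\le3400\cdot\mathrm{Ind}(f)\cdot\big(1+\max\{\mathrm{EQ}(f),\mathrm{GT}(f)\}\big).$$
*The RNN in the upper bound uses no CoT.*

What Wen et al. found for IsTree is therefore an instance of a general law. Every task that needs $\Omega(n)$ bits of memory contains a retrieval problem on $\Omega(\sqrt n)$ bits.

### 4.3 Every Large Matrix Contains a Retrieval Problem

**Theorem 4.4.** *Let $\Lambda$ be a positive integer and $0<\varepsilon\le1$. Let $A:X\times Y\to[0,1]$ be a finite matrix with $1\le|X|\le2^\Lambda$, in which any two rows differ by more than $\varepsilon$ in some column. Then for every $0<\gamma\le\big(\varepsilon/(2^{26}\Lambda)\big)^4$,*
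$$\log|X|\le3400\cdot\mathrm{Ind}_\gamma(A)\cdot\big(1+\max\{\mathrm{EQ}_\gamma(A),\mathrm{GT}_\gamma(A)\}\big).$$

The Sauer–Shelah lemma gives a bound of this shape for 0/1 matrices, with $\log|Y|$ as the last factor. That is useless for cut matrices, where $\log|Y|$ can be as large as the context itself.

**Proof Sketch.** Let $d=\mathrm{Ind}_\gamma(A)$. We hide a random row and ask probes about it for $r$ rounds. At the end we output two rows consistent with all the answers, and a new probe that separates them. We ask probes drawn from the distribution of this *future output*. A fixed-point theorem resolves the circularity.

Every round opens a new source of probes, and the number drawn from a source grows exponentially with its age. Nevertheless, the answers reveal only $O(dr)$ bits. The reason is that the possible outcomes can be counted by sets of probes whose ages sum to at most $dr$. So if $\log|X|\gg dr$, two consistent rows usually remain.

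Now fork the process after every round, producing a binary tree. Each branch has been tested on probes distributed like those that its sibling branch will output. An output probe is therefore usually constant on all rows output by the sibling branch. A counting argument selects $2^{\Omega(r)}$ leaves on which these constants form Equality or Greater-Than. ∎

## 5 The Characterization Is Tight

The examples in this section use $V=\{0,1\}$. For tasks, inputs shorter than the stated length have answer $0$.

### 5.1 The Product, the Three Problems, and the Margin Are Necessary

In $\mathrm{Dict}_{D,L}$, the input consists of $D$ words of $L$ bits followed by a query word. The task is to decide whether the query is one of the $D$ words. It is a decision version of $c$-gram retrieval.

**Theorem 5.1.** *If $1\le D\le2^{L/2}$, then $f=\mathrm{Dict}_{D,L}$ satisfies*
$$\mathrm{Mem}(f)\ge DL/2,\qquad \mathrm{Ind}(f)\le3D+2,\qquad \mathrm{EQ}(f),\mathrm{GT}(f)\le L+2.$$

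For $D=L$, the memory is linear in the input length $n$, while all three capacities are $O(\sqrt n)$.

**Proposition 5.2.** *Let $m$ be a power of two. View each of the three retrieval problems on $m$ bits as a task, with $a$ and then $b$ written in binary, most significant bit first. Each task needs at least $m$ bits of memory, and its capacities for the other two problems are $O(\log m)$.*

**Proposition 5.3.** *For every $h\ge1$ and every power of two $m$, there is a model $P$ with context limit $n=h(m+\log m)$ such that $\mathrm{Mem}_\delta(P)\ge m$ for all $\delta<1/2$, while all three capacities at margin $1/h$ are at most $\log(h+1)$.*

So even for constant $\delta$, the margin in Theorem 4.1 cannot be raised to $n^{-1+c}$ for any fixed $c>0$.

### 5.2 A Further Bottleneck Would Imply a Circuit Lower Bound

Our RNNs have few bits of state, but their transition functions may be expensive. Requiring small circuits could make a task need more memory. Proving that it does would resolve a major open problem.

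**Proposition 5.4.** *Assume $\mathrm{NP}\subseteq\mathrm{P/poly}$. If $f$ has a Boolean circuit of size $s\ge n\log|V|$, then $f$ is solved without CoT by an RNN with $2\,\mathrm{Mem}(f)$ bits of memory whose transitions and answers are computed by circuits of size $\mathrm{poly}(s)$.*

## 6 Conclusion and Discussion

We proved that in-context retrieval accounts for the memory requirements of RNNs in general. For every task and every language model, the required state size is determined by Index, Equality, and Greater-Than, up to a quadratic gap that cannot be removed.

The result has three limitations. First, it concerns representation only: it gives no efficient way to find the RNN or the retrieval prompts, and the prompts need not resemble natural text. Second, the lower bounds concern deterministic states and all inputs. The upper bounds remain valid under weaker requirements, but Equality no longer gives a matching lower bound once random hashing is allowed. Third, we have not determined the best polynomial for the margin.

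## Appendix A: Omitted Proofs

The proof of Theorem 4.4 uses two classical results.

- **Sauer–Shelah.** A set of vectors in $\{0,1\}^m$ with VC dimension at most $d$, where $1\le d\le m$, has at most $(em/d)^d$ members.
- **Brouwer.** A continuous map from a nonempty compact convex subset of Euclidean space to itself has a fixed point.

### A.1 Building Blocks

Let $A$ be as in Theorem 4.4, and let $N=|X|$. We may assume $N\ge2$. Put $B=2^{16}$, and let $a_0\ge1$ be the least integer with $B^{a_0}\ge2^{10}\Lambda/\varepsilon$. Define
$$W=B^{a_0},\qquad G=W^4,\qquad \gamma=1/G,\qquad \eta=70\Lambda^2\gamma,\qquad \rho=5\Lambda\eta+\gamma .$$
Since $W\le2^{26}\Lambda/\varepsilon$, this $\gamma$ is at least the margin in the theorem. Capacities can only grow as the margin shrinks, so it suffices to prove the theorem for this $\gamma$.

All thresholds will lie in $\Gamma=\{\gamma,2\gamma,\dots,1\}$, which has $G$ elements. Let $d=\mathrm{Ind}_\gamma(A)$, so that $1\le d\le\Lambda$. A list of probes is *shattered* if every above/below pattern on it is realized by some row. A shattered list has length at most $d$.

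For a set $C$ of rows and a probe, let $C^+$ and $C^-$ be the rows of $C$ above and below it. The probe is *safe* for $C$ if both sets are nonempty and at most $\min\{|C^-|,|C^+|\}/(16\Lambda)$ rows of $C$ are in its band.

**Lemma A.1 (Safe Probes).** *If two rows of $C$ differ by more than $\eta$ in column $y$, then $(y,\theta)$ is safe for $C$ for some $\theta\in\Gamma$.*

*Proof.* Let $J=32\Lambda^2+1$. Since $(2J+1)\gamma\le\eta$, there are thresholds $\theta_1<\dots<\theta_J$ in $\Gamma$, spaced $2\gamma$ apart, each with a row of $C$ above it and a row of $C$ below it.

Let $n_j$ be the number of rows of $C$ below $\theta_j$. Every row in the band of $\theta_j$ is below $\theta_j+2\gamma$. So if the band has more than $n_j/(16\Lambda)$ rows, the count grows at that step by a factor exceeding $1+1/(16\Lambda)$. Since
$$\big(1+1/(16\Lambda)\big)^{16\Lambda^2}\ge2^\Lambda\ge|C|,$$
this happens for at most $16\Lambda^2$ indices. The same argument applies to the rows above. At least one index is left, and it is safe. ∎

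To *resolve* a column on $C$ means to split $C$ by safe probes in that column, recursively, until in each part the values differ by at most $\eta$. We fix a rule for choosing the safe probes.

A *split tree* is a rooted tree whose nodes carry nonempty sets of rows. A node carrying $C$ may be split by a probe. Its children then carry the nonempty sets among $C^-$ and $C^+$, and the rows in the band are *lost*.

Every split also has a *slot* from a linearly ordered set. Along any downward path, slots weakly increase, and splits with the same slot use the same column. Some slots are designated *simple*, and these occur at most once on any path. The *tag* of a split is its slot if the slot is simple, and the pair (slot, threshold) otherwise.

We define recursively when a sequence of tags *branches at* a node $u$. The empty sequence always does. A sequence $(\tau_1,\dots,\tau_j)$ does if some node in the subtree of $u$ has tag $\tau_1$ and two children, and $(\tau_2,\dots,\tau_j)$ branches at both children.

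**Lemma A.2 (Counting Leaves).** *In a split tree whose root carries $C$:*

1. *at most $|C|/16$ rows are lost at safe probes;*
2. *the number of leaves is at most the number of sequences that branch at the root;*
3. *the slots in a branching sequence strictly increase.*

*Proof.* (1) A row can pass to the smaller of two children at most $\log|C|\le\Lambda$ times. The sizes of the smaller children therefore sum to at most $\Lambda|C|$. Divide by $16\Lambda$.

(2) Let $S(u)$ be the set of sequences that branch at $u$, and use induction on the subtree. Nodes with fewer than two children are immediate. Suppose $u$ has tag $\tau$ and children $u_0,u_1$. Then $S(u)$ contains $S(u_0)\cup S(u_1)$, and it contains $(\tau,s)$ for every $s\in S(u_0)\cap S(u_1)$. The latter sequences are new, because no node strictly below $u$ has both tag $\tau$ and two children. Hence $|S(u)|\ge|S(u_0)|+|S(u_1)|$.

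(3) Suppose two consecutive tags share a slot. That slot is not simple, so the tags specify thresholds $\theta$ and $\theta'$ in the same column. Branching under the lower child forces $\theta'<\theta$. Branching under the upper child forces $\theta'>\theta$. This is a contradiction. ∎

**Lemma A.3 (Covering).** *For any list of $m$ columns, there is a set of at most $4(mG)^d$ rows such that every row is within $\eta$ of one of them on all $m$ columns.*

*Proof.* Take a maximal set $C$ of rows in which any two differ by more than $\eta$ on some listed column. By maximality, $C$ has the covering property. Resolve the columns on $C$ in order, using one slot for each. Every leaf then carries one row, so there are at least $15|C|/16$ leaves.

Each tag denotes a fixed probe. A branching sequence is therefore shattered and has length at most $d$. There are at most $\sum_{i\le d}(mG)^i\le2(mG)^d$ such sequences. Apply Lemma A.2. ∎

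A distribution $\nu$ on probes is *smooth* if, for every row $x$ and every $\rho'\ge\gamma$,
$$\nu\{(y,\theta):|A(x,y)-\theta|<\rho'\}\le6\rho'/\varepsilon .$$

Call an integer $a\ge1$ a *young age* if $a\le a_0$, and an *old age* otherwise. Put $m_a=dB^a$. For a pair of rows $x,x'$, possibly equal, we use the following terms.

- At a young age, the pair *agrees* on a probe if both rows are above it or both are below it. A probe $(y,\theta)$ *breaks* the pair unless both values in column $y$ are at least $\theta+\rho$ or both are at most $\theta-\rho$.
- At an old age, the pair *agrees* on $(y,\theta)$ if $|A(x,y)-A(x',y)|\le\eta$. The probe *breaks* the pair if $|A(x,y)-A(x',y)|>5\eta$.

**Lemma A.4 (Agreement Generalizes).** *Fix an age $a$, and draw $m_a$ independent samples from a smooth $\nu$. Let $\Delta$ be the maximum, over pairs that agree on all the samples, of the $\nu$-probability of breaking the pair. Put $\Delta=0$ if there is no such pair. Then $\mathbb E\Delta\le2^{-8a}$.*

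*Proof.* Write $m=m_a$. Draw $2m$ independent probes, grouped in twos. In each group, let a fair coin decide which probe is the sample and which is a *ghost*.

Let $\mathcal F$ be a family of at most $\Pi$ subsets of the $2m$ positions, chosen before the coins are tossed. A set of size $j$ contains no sample with probability at most $2^{-j}$. So the largest member of $\mathcal F$ that contains no sample has expected size at most
$$\sum_{j\ge1}\min\{1,\Pi2^{-j}\}\le\log\Pi+2.\tag{1}$$
Choose a pair $x,x'$ attaining $\Delta$ as a function of the samples. The ghosts are independent of this pair.

*Old age.* Apply Lemma A.3 to the $2m$ columns. Here $d\le W\le B^a$ and $G\le B^{4a}$, so the cover has at most $4(2B^{6a})^d\le2^{99ad}$ rows. For each pair of cover rows, put in $\mathcal F$ the set of positions where they differ by more than $3\eta$.

Consider the set given by the cover rows of $x$ and $x'$. It contains no sample, and it contains every ghost that breaks $x,x'$. By (1), $m\,\mathbb E\Delta\le198ad+2$. Hence $\mathbb E\Delta\le200a/B^a$.

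*Young age.* Say that a probe *separates* two rows if one is above it and the other is below it. The rows that avoid all $2m$ bands realize at most $(2em/d)^d$ patterns, by Sauer–Shelah. For each pair of such rows, put in $\mathcal F$ the set of positions that separate them.

Let $p$ be the $\nu$-probability of separating $x,x'$. By smoothness, one of these two rows lies in the band of some ghost with probability at most $12m\gamma/\varepsilon$. Otherwise, the positions that separate them form a member of $\mathcal F$ with no sample. By (1),
$$\mathbb Ep\le\frac{2d\log(2eB^a)+2}{m}+\frac{12m\gamma}{\varepsilon}\le\frac{39a}{B^a}+\frac{12m\gamma}{\varepsilon}.$$
Smoothness also gives $\Delta\le p+12\rho/\varepsilon$. We have $m\le\Lambda W$, $\rho\le351\Lambda^3\gamma$, and $\Lambda/\varepsilon\le2^{-10}W$. So both $12m\gamma/\varepsilon$ and $12\rho/\varepsilon$ are at most $1/W\le B^{-a}$. Hence $\mathbb E\Delta\le41a/B^a$.

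In both cases $\mathbb E\Delta\le200a\cdot2^{-16a}\le2^{-8a}$. ∎

**Lemma A.5 (Extraction).** *Let $\mathcal L\subseteq\{0,1\}^r$ have at least $2^{r-1}$ elements. Suppose each $v\in\mathcal L$ has labels $\lambda_1(v),\dots,\lambda_r(v)\in\{0,1,*\}$, at most $r/32$ of which are $*$. Then there are bits $\alpha,\beta$ and a subset of $\mathcal L$ of size at least $2^{(r-3)/36}$ with the following property. If $v<v'$ in lexicographic order both belong to the subset and first differ at position $\ell$, then $\lambda_\ell(v)=\alpha$ and $\lambda_\ell(v')=\beta$.*

*Proof.* View the strings as leaves of a binary tree. A set of leaves *forks* at a node if it meets the subtrees of both children. Call the set *coherent* if every fork has a *color* $(\alpha,\beta)\in\{0,1\}^2$ in the following sense. If the fork has depth $\ell-1$, then all members under its left child have $\lambda_\ell=\alpha$, and all members under its right child have $\lambda_\ell=\beta$. Let $T(S)$ be the largest size of a coherent subset of $S$.

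For a set $S$ of leaves under a node of height $h$, define
$$\omega_h(S)=(2/3)^h\sum_{v\in S}4^{-s_h(v)},$$
where $s_h(v)$ counts the stars among the last $h$ labels of $v$. We claim that $\omega_h(S)\le T(S)^3$. This is clear for $h=0$.

For $h\ge1$, put $Z=T(S)^3$. Let $S_i$ be the part of $S$ under child $i$, and let $S_{i,c}$ be the part of $S_i$ whose label at this level is $c$. By induction, $\omega_{h-1}(S_i)\le Z$. For any bits $\alpha,\beta$, the union of coherent subsets of $S_{0,\alpha}$ and $S_{1,\beta}$ is coherent. Therefore
$$\omega_{h-1}(S_{0,\alpha})^{1/3}+\omega_{h-1}(S_{1,\beta})^{1/3}\le Z^{1/3}.$$
It follows that for some $i$, both $\omega_{h-1}(S_{i,0})$ and $\omega_{h-1}(S_{i,1})$ are at most $Z/8$. The starred part of that side contributes at most $Z/4$, and the other side contributes at most $Z$. Thus
$$\omega_h(S)\le\tfrac23\,(Z/8+Z/8+Z/4+Z)=Z,$$
which proves the claim. In particular,
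$$T(\mathcal L)^3\ge2^{r-1}(2/3)^r4^{-r/32}\ge2^{r/3-1}.$$

Now let $S$ be nonempty and coherent. For each of the four colors $c$, let $K_c(S)$ be the largest size of a subset whose forks all have color $c$. Split $S$ at its top fork. For the color of that fork, $K_c(S)$ is at least the sum of the values on the two sides. For the other colors it is at least their maximum. By induction, $\prod_cK_c(S)\ge|S|$. Some color therefore gives a subset of size at least $T(\mathcal L)^{1/4}\ge2^{(r-3)/36}$. ∎

### A.2 Proof of Theorem 4.4

Let $k=\max\{\mathrm{EQ}_\gamma(A),\mathrm{GT}_\gamma(A)\}$ and $r=36k+39$. We will derive a contradiction from
$$N\ge2^{86dr}.\tag{2}$$
This suffices, because $86dr\le3400d(k+1)$. Note that (2) implies $86dr\le\Lambda$.

**Step 1: The probing process.** A *run* has a hidden row $\xi$, uniform in $X$. It maintains a *cell* containing $\xi$, which is initially $X$. Splitting by a probe replaces the cell $C$ by whichever of $C^-$ and $C^+$ contains $\xi$. If $\xi$ is in the band, the run *aborts*.

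The *history* $h_\ell$ records the probes drawn and the outcomes of all splits in the first $\ell$ rounds of a run that has not aborted. There are finitely many histories. A *strategy* $\nu$ assigns a distribution $\nu(h)$ on $Y\times\Gamma$ to each history $h$ with fewer than $r$ rounds.

In round $\ell=1,\dots,r$, do the following for $b=1,\dots,\ell$. Put $a=\ell-b+1$, draw $m_a$ fresh independent probes from $\nu(h_{b-1})$, and process them in order.

- If $a$ is young, split by the probe.
- If $a$ is old, resolve the probe's column, following the part that contains $\xi$.

Afterwards, any two rows in the cell agree at age $a$ on all $m_a$ probes.

Given a history, $\xi$ is uniform in its cell. We can therefore continue a run from any history by drawing $\xi$ afresh from that cell.

A run *succeeds* if it does not abort and its final cell has at least two rows. In that case a fixed rule selects rows $x^0,x^1$ in the cell and a column $y$ with $A(x^1,y)-A(x^0,y)>\varepsilon$. The run outputs these rows and a probe $(y,\theta)$. The threshold is uniform among those in $\Gamma$ for which $x^0$ is below and $x^1$ is above. There are at least $\varepsilon G-3\ge\varepsilon G/2$ choices. An unsuccessful run outputs only a probe, with a fixed column and a uniform threshold in $\Gamma$.

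An interval of radius $\rho'\ge\gamma$ contains at most $3\rho'G$ points of $\Gamma$. So the distribution of the output probe is always smooth.

Let $F(\nu)(h)$ be the distribution of the output probe when the run is continued from $h$ using $\nu$. The coordinates of $F(\nu)$ are polynomials in those of $\nu$, and $F$ maps a finite product of simplices to itself. By Brouwer's theorem, we may fix a strategy such that
$$\nu(h)\text{ is the distribution of the output probe of a run continued from }h.\tag{3}$$
In particular, every $\nu(h)$ is smooth.

**Step 2: A run succeeds with probability at least $3/4$.** A run draws at most $2drW\le\Lambda W$ probes at young ages. Given the past, each is independent of $\xi$. By smoothness, the probability of aborting at one of them is at most $6\Lambda W\gamma/\varepsilon\le1/16$.

For the other ways to fail, draw all the probes in advance. That is, for every history $h$ and every age $a\le r$, draw an independent list of $m_a$ probes from $\nu(h)$. A run uses each list at most once, so its distribution is unchanged. Fix these lists. The runs for the $N$ choices of $\xi$ then form a split tree.

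Give the slot $(\ell,b,i)$ to the splits made for the $i$-th probe drawn from $\nu(h_{b-1})$ in round $\ell$. Order the slots lexicographically. The *age* of this slot is $\ell-b+1$, and we call it *open* in rounds $b,\dots,\ell$. Slots of young age are simple.

*Claim. In any branching sequence, at most $d$ slots are open in any given round.*

Fix a round $q$ and a branching sequence $(\tau_1,\dots,\tau_j)$. Let $\tau_i$ be the first tag whose slot is processed in round $q$ or later. If there is none, no slot is open in round $q$. Otherwise all open slots belong to $\tau_i,\dots,\tau_j$.

Take a node $u$ with tag $\tau_i$ and two children, at both of which $(\tau_{i+1},\dots,\tau_j)$ branches. The histories $h_0,\dots,h_{q-1}$ are constant throughout the subtree of $u$. A slot open in round $q$ takes its probe from a list belonging to one of these histories. Its tag therefore denotes one fixed probe throughout the subtree. The branching below $u$ provides a row for every above/below pattern on these probes. So they are shattered, and the claim follows.

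Summing over the $r$ rounds, the ages in a branching sequence add up to at most $dr$. By Lemma A.2(3), such a sequence is determined by its set of tags. There are at most $rdB^{5a}$ tags of age $a$, since $G\le B^{4a}$ at old ages. Put $z=1/(2B^5)$. The number of sets of tags with total age at most $dr$ is at most
$$z^{-dr}\prod_\tau\big(1+z^{\mathrm{age}(\tau)}\big)\le(2B^5)^{dr}\exp\Big(rd\sum_{a\ge1}2^{-a}\Big)=(2eB^5)^{dr}\le2^{83dr}.$$

By Lemma A.2(2) and assumption (2), the tree has at most $N/8$ leaves. So at most $N/8$ rows finish in a cell of size one. By Lemma A.2(1), at most $N/16$ rows abort at an old age. The total probability of failure is at most $1/16+1/8+1/16=1/4$.

**Step 3: A binary tree of runs.** Take a complete binary tree of depth $r$, with the empty history at the root. Each of the two children of a node independently continues the node's history for one round, redrawing the hidden row from the cell. Descendants of an aborted node are aborted. Every root-to-leaf path is then distributed as a run, and every leaf produces an output.

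Let $v$ be a successful leaf and let $\ell\in[r]$. Let $u$ be the ancestor of $v$ at depth $\ell-1$, and let $c$ be the child of $u$ whose subtree does not contain $v$. Consider the rows output by all successful leaves under $c$. Define $\lambda_\ell(v)$ as follows:

- $\lambda_\ell(v)=0$ if these rows are all below the probe of $v$, including when there are none;
- otherwise, $\lambda_\ell(v)=1$ if they are all above it;
- otherwise, $\lambda_\ell(v)=*$.

We show that for every leaf $v$ and every $\ell$,
$$\Pr[v\text{ succeeds and }\lambda_\ell(v)=*]\le1/128.\tag{4}$$

Condition on the history $h$ at $u$, which we may assume has not aborted. In the subtree of $c$, give age $a$ to the $2^{a-1}$ nodes at depth $\ell+a-1$. Call a node *live* if its subtree contains a successful leaf.

Assign an ordered pair of rows to each live node, and call the first row its *representative*. A successful leaf gets $(x^0,x^1)$. An internal node gets the representatives of its live children, repeating the row if only one child is live. Both rows of the pair lie in the node's cell.

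A live node of age $a$ drew $m_a$ fresh probes from $\nu(h)$, and its pair agrees on all of them. By (3), the probe of $v$ also has distribution $\nu(h)$, and it is independent of the subtree of $c$. Apply Lemma A.4 to each node, drawing unused samples for aborted nodes. The probability that the probe of $v$ breaks the pair of some live node, at that node's age, is at most
$$\sum_{a\ge1}2^{a-1}2^{-8a}\le1/128 .$$

Suppose the probe $(y,\theta)$ of $v$ breaks none of these pairs. Let $x$ be a row output by a leaf under $c$. List the representatives along the path from $c$ to that leaf, and append $x$. The $a$-th and $(a+1)$-st rows of this list both belong to the pair of the node of age $a$.

Age $1$ is young. Throughout the young ages, the values in column $y$ stay on the same side of $\theta$ as that of the representative of $c$, at distance at least $\rho$. The remaining steps, of which there are at most $r\le\Lambda$, each change the value by at most $5\eta$. So $x$ is on that same side, at distance at least $\rho-5\Lambda\eta=\gamma$. This holds for every such $x$, so $\lambda_\ell(v)\ne*$. This proves (4).

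**Step 4: Finding the retrieval problem.** By (4) and Markov's inequality, a leaf succeeds and has more than $r/32$ stars with probability at most $1/4$. By Step 2, it succeeds with at most $r/32$ stars with probability at least $1/2$. Fix an outcome with at least $2^{r-1}$ such leaves.

Lemma A.5 gives bits $\alpha,\beta$ and leaves $v_1<\dots<v_K$ with $K\ge2^{(r-3)/36}=2^{k+1}$. Let $\pi_j$ be the probe of $v_j$, and call "below" side $0$ and "above" side $1$. Both rows of $v_i$ are on side $\alpha$ of $\pi_j$ when $j<i$, and on side $\beta$ when $j>i$.

Let $x_i$ be the row $x^{1-\beta}$ of $v_i$, which is on side $1-\beta$ of $\pi_i$. The side of $x_i$ with respect to $\pi_j$ is then
$$\beta\oplus\mathbf 1[i=j]\quad\text{if }\alpha=\beta,\qquad\qquad\beta\oplus\mathbf 1[i\ge j]\quad\text{if }\alpha\ne\beta .$$
So $A$ contains $\mathrm{Equality}_{k+1}$ or $\mathrm{GreaterThan}_{k+1}$ with margin $\gamma$. This contradicts the definition of $k$. ∎

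### A.3 Proof of Theorem 4.1 and Its Corollaries

**Upper bound.** For $x,x'\in V^t$, let $\mathrm{dist}(x,x')$ be the largest entrywise difference between their rows in $A_t$. For $t<n$ and any token $v$, we have $\mathrm{dist}(xv,x'v)\le\mathrm{dist}(x,x')$.

Put $\varepsilon=\delta/(n|V|)$. Let $X_t\subseteq V^t$ be a maximal set whose pairwise distances exceed $\varepsilon$. Theorem 4.4 bounds $\log|X_t|$ by the claimed number of bits.

The state at time $t$ encodes an element $\hat x_t\in X_t$, starting with the empty string. On reading token $v$, the RNN moves to an element of $X_{t+1}$ within distance $\varepsilon$ of $\hat x_tv$. By induction, $\hat x_t$ is within $t\varepsilon\le\delta/|V|$ of the true context $x$. The RNN outputs the distribution
$$R(v\mid x)=\frac{P(v\mid\hat x_t)+\delta/|V|}{1+\delta}\ge\frac{P(v\mid x)}{1+\delta}\ge e^{-\delta}P(v\mid x).$$

**Lower bound.** If $R$ $\delta$-matches $P$, then $R\ge(1-\delta)P$ entrywise. Both are distributions, so $|R(v\mid x)-P(v\mid x)|\le\delta$. Two contexts of equal length that lead to the same state are therefore at distance at most $2\delta$.

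In each of the three problems, any two stored values give different answers to some query. With margin $\gamma'>\delta$, the $2^k$ contexts $x_a$ are thus at pairwise distance at least $2\gamma'>2\delta$. They need $2^k$ different states. ∎

**Proof of Corollary 4.2.** No RNN with $M$ bits $\delta$-matches $P$. If $\kappa$ is the largest capacity at margin $\gamma$, then $M<3400\kappa(\kappa+1)\le3400(\kappa+1)^2$. ∎

**Proof of Corollary 4.3.** Apply the upper bound with $\delta=1/2$. The correct answer receives probability at least $e^{-1/2}>1/2$, so greedy decoding returns it immediately.

For the lower bound, two prefixes of equal length with the same state produce the same CoT and the same answer after every suffix. Distinct rows of a cut matrix therefore need distinct states. ∎

### A.4 Proofs for Section 5

For a 0/1-valued task, each suffix gives a column and its complement. We describe columns up to complementation, which does not affect shattering.

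**Proof of Theorem 5.1.** Different sets of $D$ words give different rows. Hence
$$\mathrm{Mem}(f)\ge\log\binom{2^L}{D}\ge D(L-\log D)\ge DL/2 .$$

Consider a cut among the stored words. The prefix gives a set $S$ of at most $D$ complete words and the beginning $p$ of the next word. Each nonconstant column has one of the forms
$$\mathbf 1[q\in S]\qquad\text{or}\qquad\mathbf 1[q\in S\text{ or }q\text{ begins with }p],$$
where $q$ is the query word. At a later cut, there are at most $2^L$ nonconstant columns, and each row has at most $D$ ones. Counting complements and constants, every cut has fewer than $2^{L+3}$ distinct columns. Equality and Greater-Than on $k$ bits have $2^k$ distinct columns, so $\mathrm{EQ}(f),\mathrm{GT}(f)\le L+2$.

At the later cuts, a shattered set has at most $D$ columns. At the earlier cuts, it has at most $D$ columns of the first form. Suppose it has $j$ columns of the second form. Group these by the first $|p|$ bits of $q$. Prescribe one zero in each group of size at least two, and ones everywhere else. This pattern has at least $j/2$ ones.

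In a row that realizes the pattern, $p$ cannot match a group containing a zero. So all but at most one of the ones come from $S$, which gives $j\le2D+2$. Hence $\mathrm{Ind}(f)\le3D+2$. ∎

**Proof of Proposition 5.2.** Each task contains itself, so it needs at least $m$ bits.

For Index, every cut has at most $2m+2$ distinct columns. So $\mathrm{EQ},\mathrm{GT}\le\log(2m+2)$.

For Equality, merge identical rows at any cut. Each column is then constant apart from at most one entry. Both $\mathrm{Index}_2$ and $\mathrm{GreaterThan}_2$ have a column with two zeros and two ones on four distinct rows. So $\mathrm{Ind},\mathrm{GT}\le1$.

For Greater-Than, the rows at every cut can be ordered so that all columns are monotone. At a cut inside $a$, order them by the prefix. At a cut inside $b$, every row is constant or is a threshold function of the remaining bits, so the rows again form a chain. Two monotone columns give at most three patterns, and a monotone column cannot single out a middle row. So $\mathrm{Ind},\mathrm{EQ}\le1$. ∎

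**Proof of Proposition 5.3.** A context of length $n$ consists of $h$ consecutive instances of $\mathrm{Index}_m$. Let $P(1\mid x)$ be the fraction of instances whose answer is $1$. On shorter contexts let it be $1/2$.

At any cut, each nonconstant column or its complement has the form $(u(x)+w(y)+\zeta(x,y))/h$. Here $u$ and $w$ count the ones among instances lying wholly in the prefix and wholly in the suffix. The term $\zeta\in\{0,1\}$ accounts for the instance that crosses the cut. Two rows separated with margin $1/h$ must therefore have different values of $u$. A contained problem has at most $h+1$ rows, which bounds all three capacities.

Now take an RNN with fewer than $m$ bits. From any state at the start of an instance, two different stored strings lead to the same state. Follow both by an index at which they differ. Repeating this for all $h$ instances gives two contexts with the same final state, one with all answers $0$ and one with all answers $1$. Their values of $P(1\mid x)$ differ by $1$, so the RNN cannot $\delta$-match $P$ for $\delta<1/2$. ∎

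**Proof of Proposition 5.4.** Put $M=\mathrm{Mem}(f)$. Call two prefixes of length $t$ equivalent if they have the same row in $A_t$. There are at most $2^M$ classes. Represent each by its lexicographically first member, encoded in binary.

A random linear map to $\mathbb F_2^{2M}$ has fewer than one collision among these representatives in expectation. So some linear map $H_t$ is injective on them. Let the state at time $t$ be the image under $H_t$ of the current class's representative.

To update the state, recover the representative, append the new token, find the new representative, and apply $H_{t+1}$. To answer, evaluate $f$ on the representative.

Given the circuit for $f$, equivalence is a coNP predicate. Every bit of the update and of the answer is therefore computable in a fixed level of the polynomial hierarchy, from that circuit, the maps $H_t$, the position, the state, and the token. If $\mathrm{NP}\subseteq\mathrm{P/poly}$, every level of the hierarchy has polynomial-size circuits. Hardwiring the circuit for $f$ and the maps $H_t$ completes the construction. ∎
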